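# Synchronization of Phase-Coupled Oscillators: Cycles, Shape and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallada and Tang considered $N$ identical oscillators on a connected undirected graph, with odd coupling functions that rise on $(0,b)$ and fall on $(b,2\pi-b)$. They showed that every non-in-phase equilibrium is unstable if $b\le\pi/(N-1)$. We replace this bound by a condition on the individual cycles of the graph and obtain three results. First, the condition makes every non-in-phase equilibrium linearly unstable for all nonnegative edge weights that keep the network connected. It is also necessary for this property if the couplings have positive slope at zero and are log-concave where they rise. Almost global synchronization follows for all such weights if the couplings are piecewise analytic, and for almost all positive weights in general. Second, if the longest cycle has $c$ edges, the sharp bound for the whole class of couplings is $b\le\pi/(c-1)$, and an explicit shape condition raises it to $b<2\pi/c$. Third, with the tanlock or the exponential (self-attention) coupling, the network synchronizes almost globally for all positive weights if and only if $b\le2\pi/c$. For the Kuramoto model this means that no cycle has five or more edges.

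## I. Introduction

Coupled oscillators model biological rhythms, distributed clocks and, more recently, the evolution of tokens in transformers. In each setting one wants to know whether the phases agree in the long run. Attraction alone does not ensure this, because the phases can wind around a cycle of the network and lock there.

Such states can be destabilized by moving the peak $b$ of the coupling function towards zero. Sarlette and Sepulchre did this for a piecewise linear function [2, 3]. Mallada and Tang [1, Proposition 1] obtained the condition $b\le\pi/(N-1)$ for every connected graph and a large class $\mathcal F_b$ of couplings. Mallada, Freeman and Tang used the same condition for controlled heterogeneous oscillators [4]. They noted that synchronization can fail for $b>2\pi/N$, which leaves a gap of nearly a factor of two.

A similar argument appears in the study of self-attention [5], where the coupling is $e^{\beta\cos\theta}\sin\theta$. Criscitiello, Rebjock, McRae and Boumal [6, Theorem 6 and Corollary 7] prove synchronization on all connected weighted graphs for $\beta\ge N^2/\pi^2$, and leave the range $1<\beta<N^2/\pi^2$ open. Stronger results are known for complete graphs [7] and for dense unweighted Kuramoto networks [8, 9]. For arbitrary undirected graphs we know of no better bounds than those above.

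This paper determines how topology and coupling enter the problem when the edge weights are arbitrary.

- **Cycles** (Section III B). We give a condition, checked one cycle at a time, under which all non-in-phase equilibria are linearly unstable for all nonnegative weights with connected support. It is necessary and sufficient for couplings that have positive slope at zero and are log-concave on $(0,b)$.
- **Shape** (Section III C). For the whole class $\mathcal F_b$ the threshold is $\pi/(c-1)$, where $c\le N$ is the length of a longest cycle. For couplings that obey two explicit slope bounds it is $2\pi/c$.
- **Standard couplings** (Section III C). For the tanlock and exponential couplings we also decide the threshold value itself. In particular, for $N\ge3$ the exponential coupling synchronizes all connected weighted graphs on $N$ nodes if and only if
$$\beta\ge\frac{\cos(2\pi/N)}{\sin^2(2\pi/N)}\sim\frac{N^2}{4\pi^2}.$$

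In the first two items, almost global synchronization is proved for all weights if the couplings are piecewise analytic, and for almost all weights if they are only $C^1$.

The instability test of [1] shifts one side of a cut rigidly. We stretch the whole configuration instead, by amounts that solve a shortest path problem. Only single cycles can obstruct that problem, which explains the form of the answer.

Section II introduces the model. Section III A collects the tools, Section III B proves the main result, Proposition 1, and Section III C derives the thresholds. Section IV concludes. Two measure-theoretic arguments are given in the appendices.

## II. Coupled Oscillators

Let $G$ be a simple connected undirected graph with $N\ge2$ vertices. In a rotating frame, identical oscillators without delay obey
$$\dot\phi_i=\sum_{j\in\mathcal N_i}a_{ij}f_{ij}(\phi_j-\phi_i),\qquad \phi_i\in\mathbb R/2\pi\mathbb Z.\tag{1}$$
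Here $\mathcal N_i$ is the set of neighbors of $i$. Each edge $e=ij$ has a weight $a_e=a_{ij}=a_{ji}$ and a coupling function $f_e=f_{ij}=f_{ji}$. The weights are **admissible** if they are nonnegative and the edges of positive weight form a connected spanning subgraph.

For $b\in(0,\pi)$, the class $\mathcal F_b$ of [1] consists of the odd, $2\pi$-periodic $C^1$ functions with
$$f'>0\ \text{ on }(0,b),\qquad f'<0\ \text{ on }(b,2\pi-b).$$
Such a function vanishes at $0$ and $\pi$ and is positive in between. We always assume $f_e\in\mathcal F_{b_e}$, where $b_e$ may depend on the edge.

The ratio $h=f/f'$ will be central. It satisfies
$$h>0\text{ on }(0,b),\qquad h<0\text{ on }(b,\pi),\qquad h(2\pi-\theta)=-h(\theta),\qquad \inf_{(0,b)}h=0.\tag{2}$$
The last property holds because $1/h=(\log f)'$ and $\log f\to-\infty$ at $0$.

We call $f$ **regular** if $f'(0)>0$ and $\log f$ is concave on $(0,b)$. Then $h$ is nondecreasing on $(0,b)$. Every $f\in\mathcal F_b$ that is concave on $[0,b]$ is regular. We call $f$ **piecewise analytic** if $[0,2\pi]$ is a finite union of closed intervals, on each of which $f$ agrees with a function analytic in a neighborhood of that interval.

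An equilibrium is **in-phase** if all its phases coincide. The network **synchronizes** if the set of in-phase states is asymptotically stable and attracts Lebesgue-almost every initial condition.

## III. Effect of Topology and Coupling

### A. Preliminaries

#### 1. Graph Theory

Cycles of $G$ are simple and have at least three edges. If $G$ is not a tree, $c$ denotes the length of a longest cycle.

Given an orientation of the edges and a vector $\xi\in\mathbb R^N$, write $z_e=z_e(\xi)=\xi_j-\xi_i$ for the edge $e$ directed from $i$ to $j$. A vector $(J_e)$ is a **circulation** if $\sum_eJ_ez_e(\xi)=0$ for every $\xi$, that is, if flow is conserved at every vertex. We use two standard facts.

- **(G1)** Give each arc $u\to v$ of a finite directed graph a real length $\ell_{uv}$. The inequalities $\xi_v-\xi_u\le\ell_{uv}$ have a common solution if and only if no simple directed cycle has negative length [14, Section 8.2].
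- **(G2)** The support of a nonzero circulation contains a cycle that can be traversed in the direction of the flow.

#### 2. Potential Dynamics

Put $y_e=\phi_j-\phi_i$. System (1) is the gradient flow $\dot\phi=-\nabla W$ of
$$W(\phi)=\sum_ea_e\int_0^{y_e}f_e(s)\,ds.$$
A state is an equilibrium exactly when
$$\sum_ea_ef_e(y_e)z_e(\xi)=0\quad\text{for all }\xi.\tag{3}$$
The Hessian $H$ of $W$ satisfies $\xi^TH\xi=\sum_ea_ef_e'(y_e)z_e^2$. An equilibrium is **linearly unstable** if $H$ has a negative eigenvalue. Subtracting (3), we get at any equilibrium
$$\xi^TH\xi=\sum_ea_ez_e\big(f_e'(y_e)z_e-f_e(y_e)\big).\tag{4}$$
Combining first and second order conditions in this way is a familiar device; see for example [6, 9].

The in-phase set is asymptotically stable for all admissible weights. Indeed, $W\ge0$ vanishes exactly there, and (3) with $\xi$ a real lift of $\phi$ excludes other equilibria nearby.

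The argument of [1] establishes linear instability of the remaining equilibria and infers almost global stability from it. This step needs justification, because equilibria may form continua, and for general vector fields a set of linearly unstable equilibria can be an attractor [13]. We use the following statement, proved in Appendix A. The idea of using generic weights comes from [4].

**Claim 1 (Convergence).** *Suppose either that the $f_e$ are piecewise analytic and the weights are admissible, or that the weights are positive and lie outside a null set determined by $G$ and the $f_e$. Then every solution of (1) converges to an equilibrium, and almost every solution converges to one with $H\succeq0$.*

### B. Cycle Instability Condition

Consider the following two requirements on a cycle $C$ of $G$.

- **(C1)** $\displaystyle\sum_{e\in C}b_e<2\pi$.
- **(C2)** $\displaystyle\sum_{e\in C}h_e(y_e)>0$ for all numbers $(y_e)_{e\in C}$ such that $\displaystyle\sum_{e\in C}y_e\ge2\pi$, one edge $e_0$ has $y_{e_0}\in(b_{e_0},\pi)$, and every other edge has $y_e\in(0,b_e)$.

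Neither involves the weights. On an isolated ring at equilibrium every edge carries the same torque $J$, so its stiffness is $J/h_e(y_e)$. Condition (C1) excludes twisted states without an edge of negative stiffness, and (C2) destabilizes those with exactly one such edge. Ring states of the latter kind were studied for the sine coupling in [10, 11], and the series resistance criterion for one negative edge appears in [12]. Our task is to show that these one-cycle conditions control an arbitrary graph, where cycles overlap and many edges may have negative stiffness.

#### 1. Local Stability Analysis

Deleting edges of zero weight creates no cycles, so we may assume that all weights are positive. For later use we allow equality in (C1). Thus, in Claims 2–4, every cycle satisfies (C2) and $\sum_{e\in C}b_e\le2\pi$, and $\phi^*$ is an equilibrium with $H\succeq0$.

Call an edge $e$ **short** if its two phases are at circular distance at most $b_e$, and **long** otherwise. A **peak cycle** is a cycle with $\sum_{e\in C}b_e=2\pi$ along which, in one of the two directions, the phase advances by exactly $b_e$ on each edge $e$. Under (C1) there are no peak cycles.

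**Claim 2 (Lifting).** *The short edges form a connected spanning subgraph. If there is no peak cycle, then $\phi^*$ has a lift $x\in\mathbb R^N$ with $|x_j-x_i|\le b_e$ on short edges and $b_e<|x_j-x_i|<2\pi-b_e$ on long edges.*

*Proof.* The first statement is the cut argument of [1]. Long edges have $f_e'(y_e)<0$. If a cut consisted only of long edges, the indicator vector of one side would give $\xi^TH\xi<0$.

Choose a spanning tree of short edges, and lift the phases so that $|x_j-x_i|\le b_e$ on its edges. Any other edge $e=ij$ closes a cycle $C$ with the tree, so
$$|x_j-x_i|\le\sum_{e'\in C\setminus\{e\}}b_{e'}\le2\pi-b_e.$$
Equality throughout would make $C$ a peak cycle. Hence $|x_j-x_i|<2\pi-b_e$, and $e$ is short exactly when $|x_j-x_i|\le b_e$. ∎

Assume now that there is no peak cycle, and regard $x_i$ as the height of vertex $i$. Orient each edge $e=ij$ so that $d_e=x_j-x_i\ge0$. The edges fall into four types. On each type we impose a constraint that makes the corresponding term of (4) nonpositive.

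| Type | Height difference | Constraint |
|---|---|---|
| level | $d_e=0$ | $z_e=0$ |
| rising | $0<d_e<b_e$ | $0\le z_e\le h_e(d_e)$ |
| falling | $b_e\le d_e\le\pi$ | $z_e\ge0$ |
| wrapping | $\pi<d_e<2\pi-b_e$ | $z_e\ge h_e(d_e)$ |

On a wrapping edge both $f_e(d_e)$ and $f_e'(d_e)$ are negative, so $h_e(d_e)>0$.

**Claim 3 (Stretching).** *Some $\xi\in\mathbb R^N$ satisfies all the constraints in the table.*

*Proof.* The constraints are the inequalities of (G1) for the following arcs:

- a level edge gives two opposite arcs of length $0$;
- a rising edge gives an upward arc of length $h_e(d_e)$ and a downward arc of length $0$;
- a falling edge gives a downward arc of length $0$;
- a wrapping edge gives a downward arc of length $-h_e(d_e)=h_e(2\pi-d_e)$.

Only wrapping arcs have negative length. Consider a simple directed cycle containing one. A wrapping arc has no reverse arc, so the directed cycle traces a cycle $C$ of $G$.

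The cycle gains height only on upward arcs of rising edges. Its total gain is therefore less than $\sum_{e\in C}b_e\le2\pi$. Each wrapping arc loses more than $\pi$ in height, so there is exactly one, on an edge $e_0$.

Let $R$ be the set of rising edges traversed upward. Then $\sum_{e\in R}d_e\ge d_{e_0}$, and the length of the directed cycle is
$$\ell=h_{e_0}(2\pi-d_{e_0})+\sum_{e\in R}h_e(d_e).$$
Set $y_{e_0}=2\pi-d_{e_0}\in(b_{e_0},\pi)$ and $y_e=d_e$ for $e\in R$. Given $\delta>0$, use (2) to choose $y_e\in(0,b_e)$ on the remaining edges of $C$ so that their values $h_e(y_e)$ total less than $\delta$.

Then $\sum_{e\in C}y_e\ge2\pi$, and (C2) gives $\ell+\delta>0$. Since $\delta$ is arbitrary, $\ell\ge0$, and (G1) applies. ∎

**Claim 4.** *If there is no peak cycle, then $\phi^*$ is in-phase.*

*Proof.* Take $\xi$ from Claim 3. Every term of (4) is nonpositive. Since $H\succeq0$, every term vanishes and $H\xi=0$. The latter equation says that
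$$J_e=a_ef_e'(d_e)z_e$$
is a circulation.

If $z_e\ne0$, then $z_e>0$ and $f_e'(d_e)z_e=f_e(d_e)$. This is impossible on a falling edge, where $f_e'(d_e)\le0\le f_e(d_e)$ and the two values are not both zero. So $e$ is rising or wrapping, with $z_e=h_e(d_e)$ and $J_e=a_ef_e(d_e)$. Thus $J$, where it is nonzero, flows up rising edges and down wrapping edges.

Suppose that there is a wrapping edge. It has $z_e>0$, so $J\ne0$, and (G2) gives a cycle $C$ that follows the flow. This cycle returns to its initial height, so it contains a wrapping edge $e_0$. By the height count in Claim 3 it contains only one.

Put $y_{e_0}=2\pi-d_{e_0}$, and $y_e=d_e$ on the other edges of $C$. Summing the increments of $x$ and of $\xi$ around $C$ gives
$$\sum_{e\in C}y_e=2\pi,\qquad \sum_{e\in C}h_e(y_e)=\sum_{e\in C\setminus\{e_0\}}z_e-z_{e_0}=0.$$
This contradicts (C2).

Hence $d_e\in[0,\pi]$ on every edge. Equation (3) with $\xi=x$ now reads $\sum_ea_ef_e(d_e)d_e=0$, and all its terms are nonnegative. So $d_e=0$ on every short edge. These edges connect the graph, and $x$ is constant. ∎

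#### 2. Almost Global Stability

We next show that the cycle conditions cannot be weakened. A violation is called **strict** if $\sum_{e\in C}b_e>2\pi$, or if the sum in (C2) takes a negative value.

**Claim 5 (Converse).** *Let the $f_e$ be regular, and suppose that some cycle violates (C1) or (C2). Then for some admissible weights there is a non-in-phase equilibrium with $H\succeq0$. If the violation is strict, then for a nonempty open set of positive weights there is a non-in-phase equilibrium that is exponentially stable modulo rotation. For a violation of (C1), regularity can be replaced by $f_e'(0)>0$.*

*Proof.* We first choose angles on the cycle $C$ with sum exactly $2\pi$. If (C1) fails, take $y_e=2\pi b_e/\sum_{e'\in C}b_{e'}\le b_e$. If (C2) fails, take violating angles and multiply those with $e\ne e_0$ by a suitable common factor in $(0,1]$. By regularity this does not increase $\sum_{e\in C}h_e(y_e)$.

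Orient $C$ cyclically, give its edges the phase differences $y_e$, and set $a_e=1/f_e(y_e)$ on them. Attach the other vertices by disjoint trees of $G$, each rooted at one vertex of $C$. Give the tree edges unit weight and each tree the phase of its root. Give all other edges weight zero.

This is a non-in-phase equilibrium, carrying unit torque around $C$. Its Hessian form is
$$\sum_{e\in C}\frac{f_e'(y_e)}{f_e(y_e)}z_e^2+\sum_{\text{tree edges}}f_e'(0)z_e^2,\qquad\text{where }\sum_{e\in C}z_e=0.$$
If (C1) fails, all coefficients are nonnegative, and they are positive if the violation is strict.

If (C2) fails, abbreviate $h_e=h_e(y_e)$ and let $T=\sum_{e\in C\setminus\{e_0\}}h_e$, so that $T\le|h_{e_0}|$. The Cauchy–Schwarz inequality gives $z_{e_0}^2\le T\sum_{e\in C\setminus\{e_0\}}z_e^2/h_e$. Hence
$$\sum_{e\in C}\frac{z_e^2}{h_e}\ge\Big(1-\frac{T}{|h_{e_0}|}\Big)\sum_{e\in C\setminus\{e_0\}}\frac{z_e^2}{h_e}\ge0.$$

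In both cases a strict violation makes $H$ positive definite on $\mathbf 1^\perp$. By the implicit function theorem, such an equilibrium persists for all nearby weights, and these include an open set of positive weights. ∎

Claims 1, 4 and 5 together prove the main result.

**Proposition 1 (Cycle criterion).** *Let $G$ be connected and $f_e\in\mathcal F_{b_e}$.*

*(a) Suppose that every cycle of $G$ satisfies (C1) and (C2). Then, for all admissible weights, every non-in-phase equilibrium is linearly unstable. The network synchronizes for almost all positive weights. If the $f_e$ are piecewise analytic, it synchronizes for all admissible weights.*

*(b) Suppose that the $f_e$ are regular. Then the instability conclusion of (a) holds if and only if every cycle satisfies (C1) and (C2). If some cycle violates one of them strictly, the network fails to synchronize for a nonempty open set of positive weights.*

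**Remark 1.** For regular couplings, the instability property therefore holds on $G$ exactly when it holds on each cycle of $G$ taken as a network by itself. Overlapping cycles create no further obstruction.

### C. Sharp Thresholds for Classes of Coupling Functions

We first apply the criterion when only the positions of the peaks are known, as in [1].

**Proposition 2 (The whole class).** *Fix $G$ and the numbers $b_e$. Suppose that*
$$\sum_{e\in C\setminus\{e_0\}}b_e\le\pi\quad\text{for every cycle }C\text{ and every }e_0\in C.\tag{5}$$
*Then the conclusions of Proposition 1(a) hold for all $f_e\in\mathcal F_{b_e}$. If (5) fails, there are piecewise analytic $f_e\in\mathcal F_{b_e}$ with which the network fails to synchronize for a nonempty open set of positive weights.*

*When all $b_e$ equal $b$ and $G$ is not a tree, (5) reads $b\le\pi/(c-1)$.*

*Proof.* Condition (5) implies (C1), because $b_{e_0}<\pi$. It also makes (C2) vacuous, because the angles allowed there sum to less than $2\pi$.

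For the converse, given $s\in(b,\pi)$ and a small $\delta>0$, let $f'$ be piecewise linear on $[0,\pi]$ through the points
$$(0,1),\quad(b,0),\quad(s,-\delta),\quad(\pi,-m),$$
where $m>0$ is fixed by $\int_0^\pi f'=0$. This defines a regular, piecewise analytic $f\in\mathcal F_b$, and $h(s)\to-\infty$ as $\delta\to0$. Use functions of this form on all edges.

Let $C$ and $e_0$ violate (5). If $\sum_{e\in C}b_e>2\pi$, then (C1) is violated strictly. Otherwise choose $y_e\in(0,b_e)$ on $C\setminus\{e_0\}$ with sum $D>\pi$, and put $y_{e_0}=2\pi-D\in(b_{e_0},\pi)$. Taking $s=y_{e_0}$ and $\delta$ small for $f_{e_0}$ violates (C2) strictly. In both cases Proposition 1(b) applies. ∎

So, for the whole class, the bound $\pi/(N-1)$ of [1] is sharp exactly on graphs with a Hamiltonian cycle. The counterexample relies on a coupling that is almost flat somewhere past its peak. We exclude this by requiring, for some $K>0$,
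$$\frac{\theta^2}{h(\theta)}\le\min\{\theta,\ K(b-\theta)\}\quad\text{for }0<\theta<b,\tag{6}$$
$$\frac{\pi^2}{|h(\theta)|}\ge\min\{\pi,\ K(\theta-b)\}\quad\text{for }b<\theta<\pi.\tag{7}$$
Inequality (6) makes $f(\theta)/\theta$ nonincreasing on $(0,b)$, so it implies $f'(0)>0$.

**Claim 6 (Shape).** *If the couplings on a cycle $C$ satisfy (6) and (7) with a common $K$, and $\sum_{e\in C}b_e\le2\pi$, then $C$ satisfies (C2).*

*Proof.* Take angles as in (C2), and let all sums run over $C\setminus\{e_0\}$. Put $D=\sum y_e$ and $\sigma=y_{e_0}-b_{e_0}$. Over the whole cycle the $y_e$ total at least $2\pi$ and the $b_e$ at most $2\pi$. Therefore
$$D>\pi,\qquad \sum(b_e-y_e)\le\sigma.\tag{8}$$
The Cauchy–Schwarz inequality, followed by (6), (8) and (7), gives
$$\sum h_e(y_e)\ge\frac{D^2}{\sum y_e^2/h_e(y_e)}\ge\frac{D^2}{\min\{D,K\sigma\}}>\frac{\pi^2}{\min\{\pi,K\sigma\}}\ge|h_{e_0}(y_{e_0})|.\qquad∎$$

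Combining this with Proposition 1(a) and Claim 5 gives the larger threshold.

**Proposition 3 (The threshold $2\pi/c$).** *Let all $f_e\in\mathcal F_{b_e}$ satisfy (6) and (7) with a common $K$. If $\sum_{e\in C}b_e<2\pi$ on every cycle, the conclusions of Proposition 1(a) hold. If $\sum_{e\in C}b_e>2\pi$ on some cycle, the network fails to synchronize for a nonempty open set of positive weights.*

*When all $b_e$ equal $b$ and $G$ is not a tree, the two cases are $b<2\pi/c$ and $b>2\pi/c$.*

**Example 1 (Rounded sawtooth).** Let $f\in\mathcal F_b$ have $f'=\max\{g,-m\}$ on $[0,\pi]$, where $m>0$ and $g$ is concave and nonincreasing. This covers the piecewise linear function of [2, 3] with its corner rounded by a parabola. It also covers the $C^1$ functions of [4] with $g=1-(\theta/b)^{p-1}$, $p\ge2$.

A supporting line at $b$ gives $g(\theta)\le\kappa(b-\theta)$ for some $\kappa>0$. Put $K=\pi^2\kappa/f(b)$. On $(0,b)$, concavity of $f$ gives $\theta f'\le f$ and $f(\theta)\ge\theta f(b)/b$, and (6) follows. On $(b,\pi)$ we have $1/|h|\ge\kappa(\theta-b)/f(b)$ where $f'=g$, and $1/|h|=1/(\pi-\theta)$ where $f'=-m$. This gives (7). So the threshold for each of these couplings is $2\pi/c$.

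We turn to two analytic families, the **tanlock** coupling used in [4] and the **exponential** coupling of [5–7]:
$$f(\theta)=\frac{\sin\theta}{1-\cos b\cos\theta},\qquad\qquad f(\theta)=e^{\beta\cos\theta}\sin\theta,\quad\beta=\frac{\cos b}{\sin^2b}.\tag{9}$$
The map $b\mapsto\beta$ is a decreasing bijection from $(0,\pi)$ onto $\mathbb R$. Both families reduce to $\sin\theta$ at $b=\pi/2$. Differentiation gives
$$\frac1{h(\theta)}=\rho(\theta)\,\frac{\cos\theta-\cos b}{\sin\theta},\qquad \rho=\frac1{1-\cos b\cos\theta}\quad\text{or}\quad\rho=\frac{1+\cos b\cos\theta}{\sin^2b},\tag{10}$$
respectively. Hence both belong to $\mathcal F_b$, with $f'(0)>0$ and $f''(b)<0$.

**Claim 7.** *If all edges carry the same function from (9) and $b\le2\pi/c$, then every cycle satisfies (C2).*

*Proof.* Suppose first that $b\le\pi/2$. By Claim 6 it suffices to check (6) and (7) with $K=\pi^2/2$. In both families
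$$\frac1{1-\cos b\cos\theta}\le\rho(\theta)\le\frac2{\sin^2b}.$$

Let $0<\theta<b$. Since $f(\theta)/\sin\theta$ is nonincreasing, $1/h\le\cot\theta\le1/\theta$. Also $\cos\theta-\cos b\le(b-\theta)\sin b$, so
$$\frac{\theta^2}{h(\theta)}\le\frac{2\theta^2(b-\theta)}{\sin\theta\sin b}\le2\Big(\frac\theta{\sin\theta}\Big)^2(b-\theta)\le\frac{\pi^2}2(b-\theta).$$
This proves (6).

Let $b<\theta<\pi$, and put $p=\sin\frac{\theta+b}2$ and $s=\sin\frac{\theta-b}2$. Then $0<s<p\le1$ and $s\ge(\theta-b)/\pi$. Therefore
$$\frac1{|h(\theta)|}\ge\frac{\cos b-\cos\theta}{1-\cos b\cos\theta}=\frac{2ps}{p^2+s^2}\ge\frac{2s}{1+s^2}\ge\min\Big\{\frac45,\frac{8s}5\Big\}\ge\min\Big\{\frac1\pi,\frac{\theta-b}2\Big\}.$$
This proves (7).

Now suppose that $b>\pi/2$, which forces $c=3$. Take angles as in (C2), and let $y$ be the larger of the two that lie below $b$. The inequalities (8) still hold, and they give $y>\pi/2$ and $b-y\le\sigma$. On $[\pi/2,\pi)$ the sine decreases, and $\rho$ increases because $\cos b<0$. So (10) yields
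$$\frac1{h(y)}\le\rho(b)(b-y)\le\rho(b)\sigma\le\frac1{|h(b+\sigma)|}.$$
Thus $h(y)+h(y_{e_0})\ge0$, and the third term in (C2) is positive. ∎

**Proposition 4 (Tanlock and exponential couplings).** *Let $G$ be connected and not a tree, and let all edges carry the same function from (9). The network synchronizes for all positive weights if and only if $b\le2\pi/c$. For the exponential coupling this condition is*
$$\beta\ge\frac{\cos(2\pi/c)}{\sin^2(2\pi/c)}.$$
*For the sine coupling it is $c\le4$.*

*Proof.* For $b<2\pi/c$, use Claim 7 and Proposition 1(a). For $b>2\pi/c$, use Claim 5. At $b=2\pi/c$ there can be non-in-phase equilibria with $H\succeq0$. Appendix B shows that together they attract only a null set, so Claim 1 completes the proof. ∎

On a tree, Proposition 1(a) gives synchronization for every $b$. The worst graphs on $N$ nodes have $c=N$, which gives the threshold for $\beta$ stated in the introduction. This decides almost global synchronization over all connected weighted graphs in the range left open in [6].

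**Example 2.** The complete bipartite graph $K_{m,n}$ with $2\le m\le n$ has $c=2m$. The condition of [1] is $b\le\pi/(m+n-1)$. The sharp conditions are $b\le\pi/(2m-1)$ for the whole class and $b\le\pi/m$ for the couplings (9). Neither depends on $n$.

## IV. Conclusion

For regular couplings, linear instability of all non-in-phase equilibria under all admissible weights is decided by the individual cycles of the graph. The resulting thresholds are $\pi/(c-1)$ for the class $\mathcal F_b$ and $2\pi/c$ for couplings satisfying (6) and (7). Both ends of the gap between $\pi/(N-1)$ and $2\pi/N$ therefore occur for system (1), depending on the class of couplings.

Several questions remain. We have not shown that (C2) is necessary without log-concavity. For couplings that are only $C^1$, we prove instability for all admissible weights but almost global convergence only for almost all. Finally, our thresholds concern the worst choice of weights, and a graph with prescribed weights may tolerate a much larger $b$.

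## Appendix A: Proof of Claim 1

Lift the flow to $\mathbb R^N$. It preserves $\mathbf 1^T\phi$ and commutes with translations along $\mathbf 1$, so it suffices to work in $X=\mathbf 1^\perp$. On the torus, LaSalle's principle shows that every limit set is a nonempty connected set of equilibria.

*Piecewise analytic couplings.* In this case $W$ is $C^2$ and subanalytic. By the theorem of Łojasiewicz, as extended by Kurdyka [15], a gradient trajectory of a $C^1$ subanalytic function that has an accumulation point converges to it.

*Generic weights.* Let $F$ be a connected subgraph with at least one edge, and let $W_F$ be its potential. Consider the open set of phases on $F$, modulo rotation, where $f_e(y_e)\ne0$ for every edge of $F$.

On this set the $C^1$ map $(\phi,a)\mapsto\nabla W_F$ takes values in the zero-sum vectors. Its derivative in $a$ is onto that space, because its columns are nonzero multiples of the incidence vectors of the edges of $F$. The zero set is therefore a $C^1$ manifold of dimension $|E(F)|$. Sard's theorem applies to its projection onto the weights, which is a $C^1$ map between manifolds of equal dimension. So for almost all weights the fiber is discrete, and hence countable.

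Choose weights for which this holds for all of the finitely many $F$. Given an equilibrium of $G$, delete the edges with $f_e(y_e)=0$. Each remaining component is a single vertex or is at one of the equilibria just counted, and each deleted edge has $y_e\in\{0,\pi\}$. These data determine the equilibrium up to rotation. There are thus countably many equilibria modulo rotation, and a connected set of them is a single point. So every solution converges.

It remains to show that the unstable equilibria attract a null set. We use the standard cone argument, in a form that also serves Appendix B.

**Claim 8.** *Let $U\subset X$ be closed and convex, and let $\phi^*\in X$ and $\gamma\in\mathbb R$. Let $P\ne0$ be an orthogonal projection of $X$, and put $S=2P-I$ and $q(w)=w^TSw$. Suppose that*
$$-w^TSH(\phi)w\ge\gamma q(w)\quad\text{whenever }\phi\in U,\ w\in X,\ q(w)>0.\tag{11}$$
*Then the initial conditions whose solutions eventually remain in $U$ and satisfy $|\phi(t)-\phi^*|=o(e^{\gamma t})$ form a null set.*

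*Proof.* The integer-time maps of the flow are $C^1$ diffeomorphisms. It is therefore enough to treat solutions that remain in $U$ for all $t\ge0$. Their initial conditions form a Borel set.

The difference $w$ of two such solutions obeys $\dot w=-\bar Hw$, where $\bar H$ is the average of $H$ along a segment in $U$. By (11), $\frac d{dt}q(w)\ge2\gamma q(w)$ as long as $q(w)>0$. If $w(0)$ is a nonzero vector in the range of $P$, then
$$|w(t)|^2\ge q(w(t))\ge e^{2\gamma t}|w(0)|^2\quad\text{for all }t\ge0.$$
This contradicts $|w(t)|=o(e^{\gamma t})$. So the set meets each line in a fixed direction at most once, and it is null by Fubini's theorem. ∎

Let $\phi^*$ be linearly unstable. Let $P$ project onto the negative spectral subspace of $H(\phi^*)$, and let $\lambda$ be the smallest modulus of a negative eigenvalue. Let $U$ be a closed ball around $\phi^*$ on which $\|H-H(\phi^*)\|\le\lambda/4$. If $q(w)>0$, then $|w|^2<2|Pw|^2$, and on $U$ we get
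$$-w^TSHw\ge\lambda|Pw|^2-\tfrac\lambda4|w|^2\ge\tfrac\lambda2q(w).$$
By Claim 8 with $\gamma=\lambda/2$, the solutions that eventually remain in $U$ start in a null set. The interiors of countably many such balls cover all linearly unstable equilibria. This proves Claim 1. ∎

## Appendix B: The Case $b=2\pi/c$ of Proposition 4

All weights are positive, and Claims 2–4 apply by Claim 7. We first classify the equilibria with $H\succeq0$, and then show that the non-in-phase ones have null basins.

The reduction to blocks goes back to Canale and Monzón [17]. The second step follows the method of Huang [9], who treated square states for the sine coupling with unit weights; see also O'Keeffe [8].

*Step 1: Classification.* A block is a maximal 2-connected subgraph or a bridge. Let $\phi^*$ be an equilibrium with $H\succeq0$. We show that in each block $B$, either all edges have phase distance $0$ or all have phase distance $b$.

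Every vector on $B$ extends to $G$ with $z_e=0$ outside $B$. So the restriction of $\phi^*$ is an equilibrium of $B$ with positive semidefinite Hessian. If it is not in-phase, Claim 4 gives a peak cycle $C$ in $B$, which has exactly $c$ edges. The short edges of $B$ form a connected spanning subgraph $\Gamma$ of $B$. Let $B'$ be the block of $\Gamma$ containing $C$.

By 2-connectivity, every edge of $B'$ outside $C$ lies on a path in $B'$ that meets $C$ only at its two distinct ends. Suppose these ends are $k\le c/2$ steps apart on $C$. The path and the other arc of $C$, which has $c-k$ edges, form a cycle. So the path has at most $k$ edges. Its ends are at phase distance $kb$ and its edges are short, so each edge has phase distance exactly $b$. Hence $f'(y_e)=0$ on all of $B'$.

Delete the edges of $B'$ from $\Gamma$. Each resulting component contains exactly one vertex of $B'$. An edge of $B$ between two components either belongs to $B'$ or is long. Testing the Hessian of $B$ on the indicator of a component excludes long edges of this kind. If a component had a second vertex, its vertex in $B'$ would then be a cut vertex of $B$. So all components are single vertices, and $B=B'$.

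Call the edges at phase distance $b$ **peak edges**, and orient them so that $y_e=b$ modulo $2\pi$. All other edges have $y_e=0$. In particular, $X$ contains only countably many equilibria with $H\succeq0$, and we may treat them one at a time.

*Step 2: Null basins.* Fix such an equilibrium $\phi^*\in X$ that is not in-phase, and let $H_0=H(\phi^*)$. Since $f'(0)>0$, the kernel $Z\subset X$ of $H_0$ consists of the vectors with $z_e=0$ on all non-peak edges. It is nonzero, because some block consists of peak edges. Write $w_\perp$ for the component of $w\in X$ orthogonal to $Z$, and choose $\mu>0$ with $w^TH_0w\ge\mu|w_\perp|^2$.

We use the theorem of Kurdyka, Mostowski and Parusiński [16]: if a nonconstant gradient trajectory of a real analytic function converges to $\phi^*$, then the limit
$$\zeta=\lim_{t\to\infty}\frac{\phi(t)-\phi^*}{|\phi(t)-\phi^*|}$$
exists. There are two cases.

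*Case 1: $z_e(\zeta)=0$ on every peak edge.* Since $\zeta$ is not constant, $\zeta\notin Z$. Hence
$$\frac d{dt}\log|\phi-\phi^*|\to-\zeta^TH_0\zeta<0,$$
and the convergence is exponential.

Let $P$ project onto $Z$. For $0<\epsilon\le\mu/2$, let $U$ be a closed ball around $\phi^*$ on which $\|H-H_0\|\le\epsilon$. On $U$,
$$-w^TSHw\ge\mu|w_\perp|^2-\epsilon\big(q(w)+2|w_\perp|^2\big)\ge-\epsilon q(w).$$
Apply Claim 8 with $\gamma=-\epsilon$ along a sequence $\epsilon\to0$. It shows that the solutions converging exponentially to $\phi^*$ start in a null set.

*Case 2: $z_e(\zeta)\ne0$ on some peak edge.* Let $B$ be the block of that edge, and let $H_1$ be the derivative of $H$ at $\phi^*$ in the direction $\zeta$. Since $f''(0)=0$,
$$\xi^TH_1\xi=f''(b)\sum_{e\text{ peak}}a_ez_e(\zeta)z_e(\xi)^2.$$

For each vertex $v$ of $B$, extend its indicator from $B$ to $G$ with $z_e=0$ outside $B$, and subtract the mean. This gives a vector $\xi^v\in Z$. The symmetric matrix with entries $(\xi^u)^TH_1\xi^v$ has a nonzero off-diagonal entry $-f''(b)a_ez_e(\zeta)$. Its trace is
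$$2f''(b)\sum_{e\in B}a_ez_e(\zeta)=0,$$
by (3) applied on $B$. So it has a negative eigenvalue, and hence so does the compression of $H_1$ to $Z$.

Let $P$ project onto the negative spectral subspace of this compression, and let $\lambda$ be the smallest modulus of its negative eigenvalues. For $0<\delta\le1$, consider the closed convex set
$$U=\{\phi^*+r\zeta+\eta:\ 0\le r\le\delta,\ \eta\in X,\ \eta\perp\zeta,\ |\eta|\le\delta r\}.$$
On $U$ we have $H=H_0+rH_1+O(\delta r)$. Also $SH_0=-H_0$. So for $q(w)>0$, with a constant $L$ independent of $\delta$,
$$\begin{aligned}-w^TSHw&\ge\mu|w_\perp|^2+r\big(\lambda|Pw|^2-L|w_\perp||w|-L\delta|w|^2\big)\\&\ge r\Big(\frac\lambda2-L\delta-\frac{L^2\delta}{4\mu}\Big)|w|^2.\end{aligned}$$
This is nonnegative for small $\delta$, and Claim 8 applies with $\gamma=0$.

Every solution that tends to $\phi^*$ with limiting direction in a small neighborhood of $\zeta$ eventually remains in $U$. These solutions therefore start in a null set. Countably many such neighborhoods cover all the directions of Case 2. Together with Case 1, this shows that the basin of $\phi^*$ is null. ∎
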